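\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Strong and Gaussian Universality of a Nearest-Neighbor Dimension
Estimator under Optimal Entropy Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The L2N2 estimator of Ong, Bobrowski, Reinert and Skraba recovers intrinsic
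dimension by averaging iterated logarithms of nearest-neighbor distance ratios.
It is known to converge in probability when the data have a density $f$ on a
$C^1$ manifold that is bounded above and away from zero. We remove both bounds,
allow stratified supports, and strengthen the conclusion. If $\log^+ f(X)$ and
$\log^+|X|$ are integrable, the statistic converges almost surely. If they are
square integrable, it is asymptotically normal. The limit and the variance
depend only on the dimensions and masses of the strata. Both conditions are
optimal. In particular, the strong law holds for all boundedly supported
rearrangements of a boundedly supported density if and only if
$\int f\log^+f<\infty$, and the central limit theorem if and only if
$\int f(\log^+f)^2<\infty$.
\end{abstract}

\section{Introduction}

The \emph{intrinsic dimensionality} (ID) of a dataset counts the parameters
needed to describe it locally. Ratios of nearest-neighbor distances are an
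attractive way to measure it. In a small neighborhood the sample resembles a
homogeneous Poisson process, and the unknown rate of that process cancels from
a ratio. An estimator built on this cancellation can be \emph{universal},
meaning that its limit depends on the distribution only through the dimension.

Ong, Bobrowski, Reinert and Skraba \cite{OBRS} introduced such an estimator,
L2N2, and proved its convergence in probability for densities on $C^1$
manifolds that are bounded above and away from zero. In this paper we determine
how far these bounds can be relaxed. We show that (a) finite entropy and a
logarithmic moment give almost sure convergence, also on stratified spaces,
(b) one more logarithm gives Gaussian fluctuations with a universal variance,
and (c) universality fails beyond these conditions.

\subsection{Related Work}

Distance ratios underlie the Levina--Bickel estimator \cite{LB}, TwoNN
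\cite{Facco} and Gride \cite{Denti}. Penrose and Yukich \cite{PY03} observed
that limits of scale-invariant functionals do not depend on the density.
Bobrowski and Skraba \cite{BS} developed a general framework for this
phenomenon, and Lim, Bobrowski and Skraba \cite{LBS} extended it to topological
statistics on triangulated singular spaces.

Apart from \cite{OBRS}, the closest work is the limit theory on manifolds of
Penrose and Yukich \cite{PY13}, on which the proof in \cite{OBRS} rests. Their
general weak law allows any density, provided that a moment of order greater
than one of the summands is bounded. For the Levina--Bickel estimator with
sufficiently many neighbors, they prove a strong law and a central limit
theorem with a density-free variance. These results assume a compactly
supported density that is bounded above and below on its support, and the
second also assumes continuity almost everywhere. Chatterjee \cite{Chat}
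obtains normal approximation for nearest-neighbor statistics under high moment
assumptions, given a lower bound on the variance. Han and Huang \cite{HH} find
a dimension-only variance for a nearest-neighbor correlation coefficient, and
remark on components of different dimensions.

Our first integrability condition has a precedent in entropy estimation.
Devroye and Gy\"orfi \cite{DG} prove that the Kozachenko--Leonenko estimator is
strongly consistent for boundedly supported densities of finite entropy. They
also show that, under finite entropy, a logarithmic moment characterizes its
$L^1$ consistency. Their proof controls the masses of balls by maximal
functions. For L2N2 the main singularity occurs when two distances nearly
coincide, so thin shells have to be controlled instead.

Finite-sample bias has been studied for related estimators. Capelli \cite{Cap}
derives the $n^{-2/d}$ scaling for TwoNN, and Dutta et al.\ \cite{Dutta}
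compute the bias of the fixed-radius likelihood estimator.

\subsection{Context and Contributions}

The extension to stratified spaces, the limiting distribution of the statistic,
and its finite-sample bias are all left open in \cite{OBRS}. Our results are as
follows.
\begin{itemize}
\item We prove a strong law and a central limit theorem for L2N2 with no
boundedness, positivity or continuity assumption on the density
(Theorem~\ref{thm:main}). The support may be a compact $C^1$ manifold, a
Euclidean space, a finite union of compact $C^2$ manifolds, or a bounded
semialgebraic set.
\item We show that the integrability assumptions are optimal for both
statements (Theorem~\ref{thm:opt}).
\item For smooth models we compute the leading bias, which identifies the
limit law of the estimation error in every dimension
(Theorem~\ref{thm:bias}).
\end{itemize}
The main new ingredient is Lemma~\ref{lem:dom}. It bounds each summand by the
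log-density and log-norm of the point and its neighbors, plus a remainder whose
exponential tail is uniform over \emph{all} densities. We combine it with the
martingale method for add-one costs of Kesten and Lee \cite{KL} and Penrose and
Yukich \cite{PY01}.

Section~\ref{sec:def} recalls the estimator and describes the supports we
allow. Section~\ref{sec:theory} contains the main theorem and its proof.
Sections~\ref{sec:opt} and~\ref{sec:bias} treat optimality and bias, and
Section~\ref{sec:disc} discusses what remains open. The Appendix verifies the
geometric assumptions.

\section{NN-Ratio Based Estimation on Stratified Sets}\label{sec:def}

Let $B_r(x)$ be the closed ball in $\R^D$, $\vol_d$ the $d$-dimensional
Hausdorff measure, and $\omega_d$ the volume of the unit ball of $\R^d$. For a
locally finite set $\cX$, let $R_k(x,\cX)$ be the distance from $x$ to its
$k$-th nearest point of $\cX\setminus\{x\}$. Fix $k>j\ge1$ and put
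\[
Q(x,\cX)=\frac{R_j(x,\cX)}{R_k(x,\cX)},\qquad
\ell(q)=-\log\log\frac1q,\qquad
L_{k,j}=\ell(Q),\qquad
\bar L_{k,j}(\cX)=\frac1{|\cX|}\sum_{x\in\cX}L_{k,j}(x,\cX).
\]
Throughout, $U\sim\mathrm{Beta}(j,k-j)$ and $C_{k,j}=\E\,\ell(U)$.\footnote{This
is the constant defined in \cite{OBRS}. The closed form printed there omits a
factor $k-j$ from the Beta normalization, which does not affect the case
$k=j+1$.} With its asymptotic calibration, the L2N2 estimator is
$\widehat d_{k,j}=\exp(\bar L_{k,j}-C_{k,j})$.

\begin{defn}\label{def:reg}
A \emph{regular stratified set} is a disjoint union
$\cM=\cM_1\cup\dots\cup\cM_D\subset\R^D$, where $\cM_d$ is a countably
$d$-rectifiable Borel set, possibly empty, with the following property. There
are $A\ge1$, $\alpha\in(0,1]$ and $r_0\in(0,\infty]$, with $r_0=\infty$ if
$\cM$ is unbounded, such that for every $d$:
\begin{itemize}
\item[(S)] for all $x\in\cM$, $0<r<r_0$ and $0<\eps\le1$,
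\[
\vol_d\{y\in\cM_d:(1-\eps)r\le|y-x|\le r\}\le A\eps^\alpha r^d;
\]
\item[(C)] for all $0<r\le1\le T$, the set $\cM_d\cap B_T(0)$ can be covered by
at most $A(T/r)^d$ sets of diameter at most $r$.
\end{itemize}
\end{defn}

The next proposition is proved in the Appendix. In each case $\cM_d$ is the
union of the $d$-dimensional pieces, with the lower-dimensional pieces removed.

\begin{prop}\label{prop:ex}
The following are regular stratified sets, provided that all pieces have
positive dimension:
\begin{itemize}
\item[(i)] a compact $C^1$ submanifold, with or without boundary;
\item[(ii)] a finite union of affine subspaces;
\item[(iii)] a finite union of compact $C^2$ submanifolds, with or without
boundary, intersecting in any way;
\item[(iv)] a finite union of bounded semialgebraic sets, such as the strata of
a compact semialgebraic set.
\end{itemize}
\end{prop}

\begin{remark}\label{rem:circles}
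Some condition like (S) is needed, as one sees by repeating an example of
\cite[Section~2.2]{PY13} at all scales. For each $m\ge1$, take two circles of
radius $2^{-m}$ in orthogonal planes of $\R^4$, both centered at
$(10\cdot2^{-m},0,0,0)$. Their union over $m$ is a smooth noncompact
$1$-manifold of finite length. Sample it uniformly, and let $2^m\le n<2^{m+1}$.
With probability bounded below as $n\to\infty$, one circle of the $m$-th pair
receives exactly one point and the other exactly $k$. At the lone point
$R_j=R_k$, so $\bar L_{k,j}=\infty$. We therefore read the theorem of
\cite{OBRS} as a statement about compact manifolds, which are covered by (i).
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

Let $\cM$ be a regular stratified set, and let $\mu$ be a probability measure
with density $f$ with respect to $\sum_d\vol_d|_{\cM_d}$. Let $X,X_1,X_2,\dots$
be independent with law $\mu$, and let $\cX_n=\{X_1,\dots,X_n\}$. Write
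$d(x)=d$ for $x\in\cM_d$, and set
\[
w_d=\mu(\cM_d),\qquad \Lambda(x)=\log\max\{e,f(x),|x|\},\qquad
m_n=\E\big[L_{k,j}(X_1,\cX_n)\ind{R_k(X_1,\cX_n)<r_0}\big].
\]
A product with a vanishing indicator is always taken to be zero.

To describe the variance, let $\cH$ be a unit-rate Poisson process in $\R^d$.
Give its points independent uniform marks in $[0,1]$, and let $\cH^t$ consist
of the points with mark at most $t$. Define
\[
\Delta_d=L_{k,j}(0,\cH)+\sum_{y\in\cH}\big[L_{k,j}(y,\cH\cup\{0\})-L_{k,j}(y,\cH)\big],
\qquad
\sigma_d^2=\int_0^1\Var\big(\E[\Delta_d\mid\cH^t]\big)\,dt .
\]
The sum has finitely many nonzero terms, and $\sigma_d^2$ depends only on $d$,
$k$ and $j$.

\begin{thm}\label{thm:main}
(a) If $\E\Lambda(X)<\infty$, then
\[
\bar L_{k,j}(\cX_n)\longrightarrow\sum_d w_d\log d+C_{k,j}
\qquad\text{almost surely},
\]
and $m_n$ converges to the same limit.

(b) If $\E\Lambda(X)^2<\infty$, then
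\[
\sqrt n\,\big(\bar L_{k,j}(\cX_n)-m_n\big)\ \Rightarrow\
\mathcal N\Big(0,\ \sum_d w_d\sigma_d^2+\Var\log d(X)\Big).
\]
Moreover, $0<\sigma_d^2<\infty$ for every $d$.
\end{thm}

\begin{remark}
(1) On a single $d$-dimensional stratum, $\widehat d_{k,j}\to d$ almost surely,
and the variance is $\sigma_d^2$ whatever $f$ and $\cM$ are. This contains the
main theorem of \cite{OBRS}.

(2) The hypotheses hold for every density in $L^{1+\eps}$ on a compact $C^1$
manifold. They also hold for Cauchy distributions, and for the Gaussian
distributions that are used in \cite{OBRS} for calibration but fall outside the
theorem there.

(3) With several strata, $\widehat d_{k,j}$ converges to the weighted geometric
mean $\prod_d d^{w_d}$.
\end{remark}

We need some notation for the proof. For distinct $x,y\in\cX$, write $x\to y$
if $|x-y|\le R_k(x,\cX)<r_0$. By (S), spheres of radius less than $r_0$ centered
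on $\cM$ are $\mu$-null. Hence, almost surely, every sample point has
out-degree at most $k$.

Every in-degree is at most a constant $\kappa=\kappa(k,D)$, by the cone argument
of Stone \cite{Stone}. Indeed, cover $\R^D$ by finitely many cones with apex $y$
and angular diameter less than $\pi/3$. If one cone held $k+1$ points $x$ with
$x\to y$, the farthest of them from $y$ would be strictly closer to the other
$k$ than to $y$, which is impossible.

A \emph{score} $\xi(x,\cX)$ is a measurable function of $x$ and $\{y:x\to y\}$
that vanishes when $R_k(x,\cX)\ge r_0$. Let
$H^\xi(\cX)=\sum_{x\in\cX}\xi(x,\cX)$. Inserting a point $x$ changes this sum by
\begin{equation}\label{eq:add}
\Delta^\xi(x,\cX)=\xi(x,\cX\cup\{x\})
+\sum_{y\to x}\big[\xi(y,\cX\cup\{x\})-\xi(y,\cX)\big],
\end{equation}
where the arrows refer to $\cX\cup\{x\}$. At most $2\kappa+1$ scores appear on
the right. For $\xi^h=h(Q)\ind{R_k<r_0}$ we write $H^h$ and $\Delta^h$. We also
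put $\Delta^h_d=\Delta^h(0,\cH)$, computed with $r_0=\infty$, so that
$\Delta_d=\Delta_d^\ell$. Finally, let
\[
Z=\ind{R_k<r_0}\log\frac1{Q(1-Q)},\qquad
\Lambda^*(x,\cX)=\max\{\Lambda(y):y=x\text{ or }x\to y\}.
\]
Since $\log(1/q)\ge1-q$, we have
\begin{equation}\label{eq:LZ}
-Z\le-\log(1+Z)\le\xi^\ell\le Z .
\end{equation}
The argument has four steps.

\vspace{5pt}
\noindent{\bf Step 1:} Dominate the summands, uniformly over all densities.

\begin{lem}\label{lem:dom}
There are $C_0,C,c>0$, depending only on $A,\alpha,r_0,D,k$, such that the
score $W=(Z-C_0\Lambda^*)_+$ satisfies
\[
\Prob\big(W(X_1,\cX_n)>t\big)\le Ce^{-ct}
\]
for every density $f$, every $n>k$ and every $t\ge0$.
\end{lem}

\noindent{\bf Step 2:} Remove the cutoff and bound the fluctuations of sums of
scores.

\begin{lem}\label{lem:conc}
(i) Almost surely, $\max_{i\le n}R_k(X_i,\cX_n)<r_0$ for all large $n$.

(ii) If a score satisfies $\sup_{n>k}\E|\xi(X_1,\cX_n)|^6<\infty$, then
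$n^{-1}H^\xi(\cX_n)-\E\xi(X_1,\cX_n)\to0$ almost surely.

(iii) Let $\xi^h_{k',j'}$ denote $\xi^h$ with $(k,j)$ replaced by $(k',j')$.
There is $C=C(k,D)$ such that, for $n\ge k+2$,
\[
\Var H^h(\cX_n)\le Cn\,
\E\big[\big((\xi^h_{k,j})^2+(\xi^h_{k+1,j})^2+(\xi^h_{k+1,j+1})^2\big)(X_1,\cX_n)\big].
\]
\end{lem}

\noindent{\bf Step 3:} Find the limits for bounded scores. For $a=1,2$, put
\[
G_a(t)=\sum_d w_d\,\E\big[(\E[\Delta_d^h\mid\cH^t])^a\big],\qquad
\tau^2(h)=\int_0^1\big(G_2(t)-G_1(t)^2\big)\,dt .
\]

\begin{lem}\label{lem:bdd}
For every density $f$ and every continuous $h:[0,1]\to\R$,
\[
\E\xi^h(X_1,\cX_n)\to\sum_dw_d\,\E h(U^{1/d}),\qquad
\frac{H^h(\cX_n)-\E H^h(\cX_n)}{\sqrt n}\Rightarrow\mathcal N(0,\tau^2(h)).
\]
\end{lem}

\noindent{\bf Step 4:} Analyze the Poisson add-one cost.

\begin{lem}\label{lem:pois}
The ratio $Q(0,\cH)$ has the law of $U^{1/d}$. If $\E h(U^{1/d})^2<\infty$, then
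\[
\E\Delta_d^h=\E h(U^{1/d}),\qquad
\E(\Delta_d^h)^2\le C(k,d)\,\E h(U^{1/d})^2 .
\]
Moreover, $0<\sigma_d^2<\infty$.
\end{lem}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lem:conc}(i), we may replace $\bar L_{k,j}(\cX_n)$ by
$n^{-1}H^\ell(\cX_n)$, whose mean is $m_n$. For $K\in\mathbb N$, let
$h_K=\max\{-K,\min\{K,\ell\}\}$, which extends continuously to $[0,1]$. By
\eqref{eq:LZ},
\begin{equation}\label{eq:rem}
|\xi^{\ell-h_K}|\le(Z-K)_+\le(W-K/2)_++(C_0\Lambda^*-K/2)_+ .
\end{equation}
The bound on in-degrees gives, for every function $\phi\ge0$,
\begin{equation}\label{eq:charge}
\sum_{i\le n}\phi\big(\Lambda^*(X_i,\cX_n)\big)
\le(\kappa+1)\sum_{i\le n}\phi\big(\Lambda(X_i)\big).
\end{equation}
Together with Lemma~\ref{lem:dom}, these show that if
$\E\Lambda(X)^p<\infty$, with $p\in\{1,2\}$, then
\begin{equation}\label{eq:ui}
\lim_{K\to\infty}\ \sup_{n>k}\ \E|\xi^{\ell-h_K}(X_1,\cX_n)|^p=0 .
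\end{equation}
This holds for every pair of indices $k>j$.

(a) By Lemmas~\ref{lem:conc}(ii) and~\ref{lem:bdd},
$n^{-1}H^{h_K}(\cX_n)\to\sum_dw_d\E h_K(U^{1/d})$ almost surely. Since
$\ell(U^{1/d})=\log d+\ell(U)$, this constant tends to
$\sum_dw_d\log d+C_{k,j}$ as $K\to\infty$.

For the remainder, apply Lemma~\ref{lem:conc}(ii) to the score $(W-K/2)_+$ in
\eqref{eq:rem}. To the other term apply \eqref{eq:charge} and the strong law
for independent variables. Almost surely,
\[
\limsup_{n\to\infty}\frac1n\big|H^{\ell-h_K}(\cX_n)\big|
\le \frac Cc\,e^{-cK/2}+(\kappa+1)\,\E\big(C_0\Lambda(X)-K/2\big)_+ .
\]
The right side tends to zero as $K\to\infty$, which proves the strong law. The
convergence of $m_n$ follows from Lemma~\ref{lem:bdd} and \eqref{eq:ui}.

(b) By Lemma~\ref{lem:conc}(iii) and \eqref{eq:ui},
$\sup_{n\ge k+2}n^{-1}\Var H^{\ell-h_K}(\cX_n)\to0$ as $K\to\infty$. By
Lemma~\ref{lem:pois} and linearity in $h$, we have $\Delta_d^{h_K}\to\Delta_d$
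in $L^2$, so $\tau^2(h_K)\to\tau^2(\ell)$. The central limit theorem of
Lemma~\ref{lem:bdd} therefore passes from $h_K$ to $\ell$. Finally,
$\E\Delta_d=\log d+C_{k,j}$, which gives
$\tau^2(\ell)=\sum_dw_d\sigma_d^2+\Var\log d(X)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dom}]
All quantities are evaluated at $(X_1,\cX_n)$. Fix $T\ge1$ and $0<\eps<1$, and
let $\cM(T)=\{x\in\cM:f(x)\le T,\ |x|\le T\}$. Let $E$ be the event that
$R_k<r_0$, that $X_1$ and its $k$ nearest neighbors lie in $\cM(T)$, and that
$\min\{Q,1-Q\}\le\eps$. We claim that
\begin{equation}\label{eq:claim}
\Prob(E)\le CT^{2D+2}\eps^{c},\qquad c=\frac{\alpha}{6D}.
\end{equation}

We begin with a first-moment bound. Fix $s>0$ and a set $\mathcal D$ of
dimensions, and put $v=nTA\sum_{d'\in\mathcal D}s^{d'}$. For $i\ge2$, call $X_i$
\emph{eligible} if $X_i\in\cM(T)$, $d(X_i)\in\mathcal D$, $|X_i-X_1|\le s$ and
$|X_i-X_1|<r_0$. Condition on $X_1$. By (S), the expected number of eligible
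points is at most $v$, and the expected number of those within $\eps s$ of
$X_1$ is at most $v\eps$. Again by (S), the expected number of pairs of
distinct eligible points with
\[
(1-\eps)|X_i-X_1|\le|X_{i'}-X_1|\le|X_i-X_1|
\]
is at most $v^2\eps^\alpha$. Hence
\begin{equation}\label{eq:first}
\Prob\big(E,\text{ and the $k$ nearest neighbors are eligible}\big)
\le(v+v^2)\eps^\alpha .
\end{equation}

Suppose first that $n\le\eps^{-\alpha/3}$. Take $s=2T$ and
$\mathcal D=\{1,\dots,D\}$. On $E$ the neighbors are then eligible, and
$v\le CnT^{D+1}$. So \eqref{eq:first} gives
$\Prob(E)\le CT^{2D+2}\eps^{\alpha/3}$.

Suppose next that $n>\eps^{-\alpha/3}$, and put $\lambda=\eps^{-c}$, so that
$1\le\lambda\le n^{1/(2D)}$. Fix $d$ and put $s=\lambda n^{-1/d}$, so that
$s\le1/\lambda\le1$. We split $E\cap\{X_1\in\cM_d\}$ into three cases.
\begin{itemize}
\item \emph{$R_k>s$.} A set of diameter at most $s$ contains at most $k$ sample
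points whose $k$-th neighbor is farther than $s$. By (C) and exchangeability,
this case has probability at most $kA(T/s)^d/n\le CT^D/\lambda$.
\item \emph{$R_k\le s$, and some neighbor lies in $\cM_{d'}$ with $d'<d$.} By
(C), $X_1$ then lies in one of at most $A(T/s)^{d'}$ fixed subsets of
$\cM_d\cap\cM(T)$ of diameter at most $3s$. If $3s<r_0$, each has mass at most
$TA(3s)^d$ by (S). Summing over $d'$, the probability is at most
$CT^{D+1}s\le CT^{D+1}/\lambda$. If $3s\ge r_0$, then $1/\lambda\ge r_0/3$ and
the same bound is trivial.
\item \emph{Neither of these.} The neighbors are eligible for
$\mathcal D=\{d,\dots,D\}$, and $v\le nTADs^d\le CT\lambda^D$. By
\eqref{eq:first}, the probability is at most
$CT^2\lambda^{2D}\eps^\alpha=CT^2\eps^{2\alpha/3}$.
\end{itemize}
Summing over $d$ proves \eqref{eq:claim}.

If $Z>u>0$, then $\min\{Q,1-Q\}\le2e^{-u}$. Take $C_0=(2D+3)/c$, and apply
\eqref{eq:claim} with $T=e^{m+1}$ on the event $m\le\Lambda^*<m+1$. This gives
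\[
\Prob(W>t)\le\sum_{m\ge1}Ce^{(2D+2)(m+1)}\big(2e^{-C_0m-t}\big)^c\le C'e^{-ct}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
(i) We may assume $r_0<\infty$, so that $\cM$ is bounded. Partition it into
finitely many Borel sets of diameter less than $r_0$. Almost surely, the null
sets receive no points and each of the others eventually receives $k+1$.

(ii) As in \cite{DG}, we combine the cone bound with a moment inequality. Let
$\mathcal F_i=\sigma(X_1,\dots,X_i)$ and
$\delta_i=\Delta^\xi(X_i,\cX_n\setminus\{X_i\})$. Since
$H^\xi(\cX_n)-\delta_i$ does not depend on $X_i$,
\begin{equation}\label{eq:mart}
H^\xi(\cX_n)-\E H^\xi(\cX_n)=\sum_{i=1}^nY_{n,i},\qquad
Y_{n,i}=\E[\delta_i\mid\mathcal F_i]-\E[\delta_i\mid\mathcal F_{i-1}].
\end{equation}
By \eqref{eq:add}, $|\delta_i|^6$ is at most a constant times the sum of the
sixth powers of all the scores in $\cX_n$ and in $\cX_n\setminus\{X_i\}$. Thus
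$\|Y_{n,i}\|_6\le Cn^{1/6}$. The inequalities of Burkholder and Minkowski give
\[
\Big\|\sum_iY_{n,i}\Big\|_6\le C\Big(\sum_i\|Y_{n,i}\|_6^2\Big)^{1/2}\le Cn^{2/3}.
\]
A deviation of size $\eps n$ therefore has probability $O(n^{-2})$, and the
Borel--Cantelli lemma applies.

(iii) The Efron--Stein inequality gives
$\Var H^h(\cX_n)\le n\,\E\Delta^h(X_n,\cX_{n-1})^2$. Let $F_i$ be the sum of the
three squared scores in the statement, evaluated at $(X_i,\cX_n)$. If
$X_i\to X_n$, then $\xi^h(X_i,\cX_{n-1})$ equals either
$\xi^h_{k+1,j}(X_i,\cX_n)$ or $\xi^h_{k+1,j+1}(X_i,\cX_n)$. By \eqref{eq:add},
the Cauchy--Schwarz inequality and exchangeability,
\[
\frac{\E\Delta^h(X_n,\cX_{n-1})^2}{2\kappa+1}
\le\E F_n+\E\sum_{i<n}F_i\ind{X_i\to X_n}
=\E F_n+\E\sum_{i<n}F_n\ind{X_n\to X_i}\le(k+1)\E F_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bdd}]
Put $\rho_n(x)=n^{-1/d(x)}$. The rectifiable measure $\mu|_{\cM_d}$ has, at
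almost every $x$, an approximate tangent $d$-plane $P_x$ with multiplicity
$f(x)\in(0,\infty)$ \cite[Theorem~2.83]{AFP}. By the Besicovitch
differentiation theorem, $\mu(B_r(x)\setminus\cM_{d(x)})=o(\mu(B_r(x)))$ for
$\mu$-almost every $x$. So for $\mu$-almost every $x$ and every $T>0$,
\begin{equation}\label{eq:tan}
n\,\mu\big(x+\rho_n(x)\,\cdot\,\big)\to f(x)\vol_{d(x)}|_{P_x}\ \text{ vaguely},
\qquad n\,\mu\big(B_{T\rho_n(x)}(x)\setminus\cM_{d(x)}\big)\to0 .
\end{equation}
Consequently, a sample of size $tn+O(1)$, rescaled by
$y\mapsto(y-x)/\rho_n(x)$, converges in distribution to a Poisson process of
rate $tf(x)$ on $P_x$. At two distinct such points the convergence is joint and
the limits are independent, because bounded windows are eventually disjoint.
The ratio $Q$ is invariant under similarities, so $f(x)$ and $P_x$ disappear
from all the limits below. The cutoff $r_0$ also disappears, by
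Lemma~\ref{lem:conc}(i). The first assertion now follows from
Lemma~\ref{lem:pois} and bounded convergence.

We next localize the add-one cost. Let $\Delta^{h,T}(x,\cdot)$ be
\eqref{eq:add} with the sum restricted to $|y-x|\le T\rho_n(x)$. By
exchangeability,
\begin{align*}
\Prob\big(\Delta^h(X_n,\cX_{n-1})\ne\Delta^{h,T}(X_n,\cX_{n-1})\big)
&\le\E\,\#\{i:X_i\to X_n,\ |X_i-X_n|>T\rho_n(X_n)\}\\
&=\E\,\#\{i:X_n\to X_i,\ |X_i-X_n|>T\rho_n(X_i)\}.
\end{align*}
The last count is at most $k$. It is zero unless
$R_k(X_n,\cX_n)>T\rho_n(X_n)$, or the ball $B_{T\rho_n(X_n)}(X_n)$ contains a
sample point from another stratum. By \eqref{eq:tan}, the probability thus
tends to zero as $n\to\infty$ and then $T\to\infty$. For fixed $T$, and without
the cutoff, $\Delta^{h,T}$ is a bounded function of the rescaled configuration.
It is continuous at almost every realization of the Poisson limit, since $h$
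and the neighbor distances are continuous.

The differences in \eqref{eq:mart} are now uniformly bounded, and
\[
Y_{n,i}=g_{n,i}(X_i)-\int g_{n,i}\,d\mu,\qquad
g_{n,i}(x)=\E\big[\Delta^h(x,\cX_n\setminus\{X_i\})\mid\mathcal F_{i-1}\big].
\]
Their conditional variances are $V_{n,i}=I_2-I_1^2$, where
$I_a=\int g_{n,i}^a\,d\mu$. Fix $t\in(0,1)$ and take $i=\lceil tn\rceil$. Let
$X,X'\sim\mu$ and let $\cY_1,\dots,\cY_4$ be samples of size $n-i$, all
independent of each other and of $\cX_{i-1}$. For $a=1,2$,
\[
\E I_a=\E\prod_{l=1}^a\Delta^h(X,\cX_{i-1}\cup\cY_l),\qquad
\E I_a^2=\E\prod_{l=1}^a\Delta^h(X,\cX_{i-1}\cup\cY_l)\,
\Delta^h(X',\cX_{i-1}\cup\cY_{a+l}).
\]
Replace each factor by $\Delta^{h,T}$ and condition on $X$ and $X'$. Around each
of these two points, $\cX_{i-1}$ converges, up to a similarity, to $\cH^t$, and
the $\cY_l$ converge to independent copies of $\cH\setminus\cH^t$. The limits
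around $X$ and $X'$ are independent. Letting $n\to\infty$ and then
$T\to\infty$ gives $\E I_a\to G_a(t)$ and $\E I_a^2\to G_a(t)^2$.

Hence $V_{n,\lceil tn\rceil}\to G_2(t)-G_1(t)^2$ in probability. By boundedness,
\[
\frac1n\sum_{i=1}^nV_{n,i}=\int_0^1V_{n,\lceil tn\rceil}\,dt\longrightarrow\tau^2(h)
\qquad\text{in }L^1 .
\]
For uniformly bounded martingale differences, this implies
$n^{-1/2}\sum_iY_{n,i}\Rightarrow\mathcal N(0,\tau^2(h))$
\cite[Corollary~3.1]{HallHeyde}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pois}]
As in \cite{Denti,OBRS}, the volumes $\Gamma_l=\omega_dR_l(0,\cH)^d$ are partial
sums of independent standard exponentials. So $Q(0,\cH)^d=\Gamma_j/\Gamma_k$ has
the law of $U$ and is independent of $\Gamma_k$. Let $\phi\ge0$ be measurable.
The Mecke formula and translation invariance give
\begin{align*}
\E\sum_{y\to0}\phi(Q(y,\cH\cup\{0\}))
&=\int\E\big[\phi(Q(0,\cH\cup\{z\}))\ind{|z|\le R_k(0,\cH\cup\{z\})}\big]dz
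=k\,\E\phi(U^{1/d}),\\
\E\sum_{y\to0}\phi(Q(y,\cH))
&=\int\E\big[\phi(Q(0,\cH))\ind{|z|\le R_k(0,\cH)}\big]dz
=k\,\E\phi(U^{1/d}).
\end{align*}
The first line ends with a second use of the Mecke formula. The second uses
independence and $\E\Gamma_k=k$. Taking $\phi=h_+$ and $\phi=h_-$ gives the
formula for the mean. Taking $\phi=h^2$ and applying Cauchy--Schwarz in
\eqref{eq:add} gives the second-moment bound. In particular,
$\sigma_d^2<\infty$.

As $t\uparrow1$, $\E[\Delta_d\mid\cH^t]\to\Delta_d$ in $L^2$. So, as in
\cite{PY01}, positivity follows if $\Delta_d$ is not almost surely constant.
Partition $B_{5/4}(0)\setminus B_1(0)$ into finitely many cells of positive
volume and diameter at most $1/4$. For $0<\delta<1/10$, there is positive
probability that each cell contains at least $k+1$ points and that $B_1(0)$
contains exactly $j$ points, all in $B_\delta(0)$.

On this event, a point with $|y|>1$ has $R_k(y,\cH)\le|y|-3/4$, so inserting the
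origin does not affect it. After the insertion, the $j+1$ inner points have
$R_j\le2\delta$ and $R_k\ge1/2$. Before it, the $j$ inner points have
$1/2\le R_j\le R_k\le2$. Therefore
\[
\Delta_d\le-(j+1)\log\log\frac1{4\delta}+j\log\log4 .
\]
Letting $\delta\to0$ shows that $\Delta_d$ is not essentially bounded below.
\end{proof}

\section{Optimality of the Conditions}\label{sec:opt}

In this section $\cM=\R^d$. A \emph{rearrangement} of a boundedly supported
density $f$ is a boundedly supported density $\tilde f$ with
$\vol_d\{\tilde f>t\}=\vol_d\{f>t\}$ for all $t>0$. We consider two kinds of
failure:
\begin{itemize}
\item[$(F_1)$] the sequence $\bar L_{k,j}(\cX_n)$ is not tight;
\item[$(F_2)$] the sequence $\sqrt n(\bar L_{k,j}(\cX_n)-a_n)$ is not tight for
any constants $a_n$.
\end{itemize}

\begin{thm}\label{thm:opt}
Let $d\ge1$, $k>j\ge1$ and $p\in\{1,2\}$.

(a) Every boundedly supported density with $\int f(\log^+f)^p=\infty$ has a
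rearrangement for which $(F_p)$ occurs.

(b) Let $\Phi\ge0$ be nondecreasing, with $\Phi(t)=o((\log t)^p)$ as
$t\to\infty$. Then $(F_p)$ occurs for some density $f\le1$ with
$\E\Phi(|X|)<\infty$.
\end{thm}

Part (a) and Theorem~\ref{thm:main} give the two equivalences in the abstract.
Part (b) shows that the tail conditions cannot be weakened either.

The constructions create many points whose neighbors all lie in one tiny
distant ball. Fix $z_1=0$, a point $z_2$ with $|z_2|=1/10$, and a $1/10$-net
$z_3,\dots,z_J$ of the unit sphere. A \emph{trap} with center $x$, scale $s$ and
depth $b$ consists of the $J$ balls of radius $se^{-b}$ around the points
$x+sz_l$. The density is constant on their union and zero on the rest of
$B_{2s}(x)$. We require $b\ge b_0$, where $b_0=b_0(d,k,j)$ is large. In
particular, the balls are disjoint and $e^{-b}\le1/100$. The balls $B_{2s}(x)$
of different traps must have disjoint interiors.

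\begin{lem}\label{lem:trap}
There are $c_1,C,n_*>0$, depending only on $d,k,j$, with the following property.
Suppose that $n\ge n_*$ and that $\mu$ has a density containing traps of depths
$b_1,\dots,b_N$, each of mass $1/(n-1)$. Put $\Sigma_1=n^{-1}\sum_ib_i$ and
$\Sigma_2=n^{-1}\sum_i\min\{b_i^2,n\}$. Then, for $M\ge1$,
\begin{align}
\Prob\big(\bar L_{k,j}(\cX_n)>c_1\Sigma_1\big)
&\ge c_1-C\,\Sigma_1^{-1}\log\big(C\,\E\Lambda(X)\big),\label{eq:t1}\\
\inf_a\Prob\big(\sqrt n\,|\bar L_{k,j}(\cX_n)-a|>M\big)
&\ge c_1-CM\,\Sigma_2^{-1/2}.\label{eq:t2}
\end{align}
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
We place the mass in stages with disjoint supports, using integers
$n_0<n_1<\cdots$, each dividing the next. Stage $0$ has mass $1-1/n_0$. Stage
$m\ge1$ consists of $n_m/n_{m-1}-1$ pieces of mass $1/n_m$. Let $\mu_m$ be the
normalized sum of stages $0,\dots,m$. Under $\mu_m$, each piece of stage $m$ has
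mass $1/(n_m-1)$.

With probability $(1-1/n_m)^{n_m}\ge1/4$, a sample of size $n_m$ avoids all
later stages, and it is then a sample from $\mu_m$. So it suffices to arrange,
for all large $m$ and for a sample of size $n=n_m$ from $\mu_m$, that
\begin{equation}\label{eq:goal}
\Prob(\bar L_{k,j}>m)>\frac{c_1}2\quad(p=1),\qquad
\inf_a\Prob\big(\sqrt n\,|\bar L_{k,j}-a|>m\big)>\frac{c_1}2\quad(p=2).
\end{equation}

(a) Let $q$ be the nonincreasing function on $(0,1)$ that has the law of $f(X)$
under Lebesgue measure. Then
\[
\vol_d\{f>t\}=\int_0^1\ind{q(u)>t}\frac{du}{q(u)},\qquad
\int_0^1(\log^+q(u))^p\,du=\infty .
\]
Thus the values of $q$ on an interval $I$ account for mass $|I|$ and volume
$v_I=\int_Idu/q(u)$. Take all $n_m$ to be powers of $2^d$, with $q(1/n_0)$ large.
Stage $0$ places the values from $(1/n_0,1)$ in a cube disjoint from $[0,1]^d$.

At stage $m$, with $n=n_m$ still to be chosen, split $(1/n,1/n_{m-1}]$ into
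intervals $I$ of length $1/n$. Match them with the cubes of side $n^{-1/d}$ that
tile $[0,n_{m-1}^{-1/d}]^d\setminus[0,n^{-1/d}]^d$. At the center of the cube
matched with $I$, put a trap of scale $n^{-1/d}/4$, volume $v_I$ and mass $1/n$.
Its density is $\bar q_I=1/(nv_I)\ge\inf_Iq$, and its depth satisfies
$e^{db_I}=J\omega_d4^{-d}\bar q_I$. By the choice of $n_0$, we have $b_I\ge b_0$
and $b_I\ge(\log\bar q_I)/(2d)$. Since $q$ is monotone,
\[
\Sigma_p\ge(2d)^{-p}\int_{2/n}^{1/n_{m-1}}\min\{(\log q(u))^p,n\}\,du
\longrightarrow\infty\qquad(n\to\infty).
\]
The earlier stages have bounded density and support. So under $\mu_m$ we have
$\E\Lambda(X)\le C_m+C\Sigma_1$, with $C_m$ independent of $n$.
Lemma~\ref{lem:trap} now gives \eqref{eq:goal} for large $n$. Fix such an $n$.

It remains to give the traps the correct values. Cut the trap for $I$ into
cells of small diameter. On each cell, replace the constant $\bar q_I$ by the
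values of $q$ on $I$, in the volume proportions $du/(v_Iq(u))$. The mass of each
cell is unchanged, and the new density is bounded by $q(1/n)$. As the cells
shrink, the modified measure converges weakly to the unmodified one. So does
the law of $\bar L_{k,j}(\cX_n)$, since this statistic is continuous at almost
every configuration. The left sides in \eqref{eq:goal} are lower semicontinuous
under weak convergence, so \eqref{eq:goal} persists for small enough cells. This
completes stage $m$. The sum of all the stages is a rearrangement of $f$.

(b) Let the density equal $1$ on a cube of volume $1-1/n_0$ and on all the
traps. Give every trap of stage $m$ the depth $d_m=(2^mn_{m-1})^{1/p}$. Its scale
is then a constant times $n_m^{-1/d}e^{d_m}$, so stage $m$ fits in a cube of
side $Ce^{d_m}$. Place these cubes side by side. If the $n_m$ grow fast enough,
then stage $m$ lies in the ball of radius $e^{2d_m}$ about the origin, and
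\[
n_m\ge\max\{2n_{m-1},d_m^2\},\qquad
\frac{\Phi(e^{2d_m})}{n_{m-1}}=2^m\,\frac{\Phi(e^{2d_m})}{d_m^p}\le2^{-m}.
\]
Hence $\E\Phi(|X|)<\infty$, and $\Sigma_p\ge2^{m-1}$ at stage $m$. When $p=1$ we
also have $\E\Lambda(X)\le C2^m$ under $\mu_m$. Lemma~\ref{lem:trap} gives
\eqref{eq:goal} for large $m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trap}]
Call the first two balls of a trap \emph{inner} and the others \emph{outer}. A
trap is \emph{closed} if each outer ball contains exactly $k+1$ sample points
and the inner balls together contain exactly $k+2$. By Poisson approximation,
this has probability at least $c>0$ for $n\ge n_*$.

Normalize a closed trap to center $0$ and scale $1$. Its inner points have their
$k$ nearest neighbors among themselves. Every other sample point $y$ has
$|y|\ge0.99$, and the outer balls ensure that
\[
R_k(y,\cX_n)\le\big||y|-1\big|+0.11<|y|-0.11 .
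\]
So no inner point is among the $k$ nearest neighbors of $y$. Condition on which
traps are closed and on all points other than their inner points. Then
$n\bar L_{k,j}$ is a constant plus $\sum_{i\text{ closed}}S_i$, where the $S_i$
are independent. Here $S_i$ is the sum of $L_{k,j}$ over $k+2$ independent
points, uniform on the two inner balls of trap $i$.

Fix $k+2$ points in the open unit ball with distinct pairwise distances. In a
small neighborhood of this configuration, and of its first $k+1$ points, all
values of $L_{k,j}$ are bounded. After rescaling these neighborhoods into the
first ball, each of the following outcomes has conditional probability at least
$c$.
\begin{itemize}
\item All $k+2$ points follow the fixed configuration. Then $|S_i|\le C$.
\item The first $k+1$ points follow it, and the last lies in the second ball.
The last point has $Q\ge1-40e^{-b_i}$, so its score is at least $b_i-C$, and
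$S_i\ge b_i-C$.
\end{itemize}
For large $b_0$, the values of $S_i$ in these outcomes differ by more than
$b_i/2$, and the lone score exceeds $b_i/2$. We also use that a variable in
$[0,y]$ with mean at least $cy$ is at least $cy/2$ with probability at least
$c/2$.

Apply this fact to the sum of $b_i$ over the closed traps with the second
outcome. It shows that $n^{-1}\sum_l(L_{k,j}(X_l,\cX_n))_+\ge c\Sigma_1$ with
probability at least $c$, after decreasing $c$. By \eqref{eq:LZ}, Jensen's
inequality, Lemma~\ref{lem:dom} and \eqref{eq:charge},
\[
\E\big(L_{k,j}(X_1,\cX_n)\big)_-\le\log\big(1+\E Z(X_1,\cX_n)\big)
\le\log\big(C\,\E\Lambda(X)\big).
\]
Markov's inequality now gives \eqref{eq:t1}.

For \eqref{eq:t2}, let $\mathcal Q(S;\lambda)=\sup_y\Prob(y\le S\le y+\lambda)$.
The Kolmogorov--Rogozin inequality \cite{Rog} states that, for independent
$S_i$ and $0<\lambda_i\le\lambda$,
\[
\mathcal Q\Big(\sum_iS_i;\lambda\Big)
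\le C\lambda\Big(\sum_i\lambda_i^2\big(1-\mathcal Q(S_i;\lambda_i)\big)\Big)^{-1/2}.
\]
Take $\lambda=2M\sqrt n$ and $\lambda_i=\frac12\min\{b_i,\sqrt n\}$. The two
outcomes show that $\mathcal Q(S_i;\lambda_i)\le1-c$. With probability at least
$c$ we have $\sum_{i\text{ closed}}\lambda_i^2\ge cn\Sigma_2$. On that event,
the conditional probability that $\sqrt n|\bar L_{k,j}-a|\le M$ is at most
$CM\Sigma_2^{-1/2}$, for every $a$.
\end{proof}

\section{Finite Sample Effects}\label{sec:bias}

Theorem~\ref{thm:main}(b) is centered at $m_n$. We now determine when $m_n$ can
be replaced by its limit in smooth models. Let $\cM$ be a compact $C^\infty$
submanifold of dimension $d$ without boundary, and let $f$ be smooth and
positive. By \cite[Theorem~6]{Dutta}, whose curvature term goes back to
\cite{KP},
\begin{equation}\label{eq:ball}
\mu(B_r(x))=\omega_df(x)r^d\big(1+a(x)r^2+O(r^4)\big),\qquad
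a=\frac{\nabla^2f}{2(d+2)f}
+\frac{2|\mathrm{II}|^2-|\operatorname{tr}\mathrm{II}|^2}{8(d+2)}.
\end{equation}
Here $\nabla^2$ is the Laplace--Beltrami operator and $\mathrm{II}$ is the second
fundamental form. Define
\[
\beta_f=\omega_d^{-2/d}\,\frac{\Gamma(k+2/d)}{\Gamma(k)}\,
\E\Big[\frac{1-U^{2/d}}{\log(1/U)}\Big]\int_\cM a\,f^{1-2/d}\,d\vol_d .
\]
For $(k,j)=(2,1)$, the expectation equals $\log(1+2/d)$.

\begin{thm}\label{thm:bias}
In this setting, $m_n=\log d+C_{k,j}+(\beta_f+o(1))n^{-2/d}$. Consequently:
\begin{itemize}
\item if $d\le3$, then
$\sqrt n\log(\widehat d_{k,j}/d)\Rightarrow\mathcal N(0,\sigma_d^2)$;
\item if $d=4$, then
$\sqrt n\log(\widehat d_{k,j}/d)\Rightarrow\mathcal N(\beta_f,\sigma_4^2)$;
\item if $d\ge5$, then $n^{2/d}\log(\widehat d_{k,j}/d)\to\beta_f$ in
probability.
\end{itemize}
\end{thm}

\begin{proof}
Put $F_x(r)=\mu(B_r(x))$. Write $\cM$ as a graph over its tangent plane at $x$
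and use polar coordinates. This shows that $F_x(r)/r^d$ is smooth and positive
on $\cM\times[0,r_1]$ for a small $r_1<r_0$. By \eqref{eq:ball}, uniformly in $x$,
\[
\frac{\partial\log F_x(r)}{\partial\log r}=d+2a(x)r^2+O(r^3).
\]
Given $X_1=x$, we can represent $R_l=F_x^{-1}(V_l)$, where $V_1<V_2<\cdots$ are
the order statistics of $n-1$ uniform variables. On the event $R_k<r_1$,
integration from $R_j$ to $R_k$ gives
\[
\log\frac{V_k}{V_j}=d\log\frac{R_k}{R_j}\,\big(1+\zeta+O(R_k^3)\big),\qquad
\zeta=\frac{a(x)(R_k^2-R_j^2)}{d\log(R_k/R_j)}=O(R_k^2).
\]
After decreasing $r_1$, it follows that on this event
\[
L_{k,j}=\log d+\ell(V_j/V_k)+\zeta+O(R_k^3),\qquad R_k\le CV_k^{1/d}.
\]
The ratio $V_j/V_k$ has exactly the law of $U$, and $nV_k$ has bounded moments of
every order. The event $R_k\ge r_1$ has exponentially small probability. By
Lemma~\ref{lem:dom} and Cauchy--Schwarz, its contributions to $m_n$ and to
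$\E\ell(V_j/V_k)$ are exponentially small. Hence
\[
m_n=\log d+C_{k,j}+\E\big[\zeta\ind{R_k<r_1}\big]+O(n^{-3/d}).
\]
The variables $n^{2/d}\zeta\ind{R_k<r_1}$ are uniformly integrable and converge
in distribution to
\[
a(X)\Big(\frac{\Gamma_k}{\omega_df(X)}\Big)^{2/d}\frac{1-U^{2/d}}{\log(1/U)},
\]
where $X$, $U$ and $\Gamma_k\sim\mathrm{Gamma}(k)$ are independent. This limit
has mean $\beta_f$. The three cases follow from Theorem~\ref{thm:main}(b).
\end{proof}

\section{Discussion}\label{sec:disc}

\noindent{\bf The Role of Entropy:} Scale invariance cancels the value of the
density at a typical point. A vanishing fraction of the sample can still lie
near clusters that are unresolved at the current sample size. Such a point
contributes the logarithm of the cluster's density, so these contributions add
up to an entropy. Theorem~\ref{thm:opt} concerns the worst arrangement of the
values of $f$. It does not say that every density of infinite entropy causes
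failure.

\vspace{5pt}
\noindent{\bf Error Bars:} The fluctuations around $m_n$ are universal in every
dimension. For the smooth models of Section~\ref{sec:bias}, the limit law of
the whole error is universal when $d\le3$. From $d=4$ on, it depends on the
density and the curvature through $\beta_f$.

\vspace{5pt}
\noindent{\bf Future Work:} We have no closed form for $\sigma_d^2$ and no rate
in the central limit theorem. Measures of non-integer dimension are not covered,
because Lemma~\ref{lem:bdd} uses tangent planes.

\appendices
\section{Proof of Proposition \ref{prop:ex}}

Rectifiability is standard in all four cases. So is (C) in cases (i)--(iii), and
in case (iv) it follows from fact (A) below. We verify (S). In cases
(ii)--(iv) we do so for a single piece and for \emph{all} centers $x\in\R^D$,
which gives (S) for finite unions.

\vspace{5pt}
\noindent{\bf Case (i)} (compare \cite[Lemma~4.3]{PY13}). By compactness and
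Kirszbraun's extension theorem, there is $r_0$ such that, for each $x\in\cM$, the
set $(\cM\cap B_{r_0}(x))-x$ lies in the graph of a $\frac12$-Lipschitz map $g$
on the tangent plane, with $g(0)=0$. For a unit vector $u$, the function
$s\mapsto(s^2+|g(su)|^2)^{1/2}$ has derivative at least $1/2$ for almost every
$s>0$. So the projection of the shell meets each ray in a subset of $[0,r]$ of
length at most $2\eps r$. This gives (S) with $\alpha=1$.

\vspace{5pt}
\noindent{\bf Cases (ii) and (iii).} Cover the piece by finitely many
bi-Lipschitz charts $\psi$ with convex domains and bounded second derivatives.
The set $\psi^{-1}(B_r(x))$ has diameter $O(r)$, and $|\psi-x|=O(r)$ on its
convex hull. On that hull,
\[
\partial_1^2|\psi-x|^2=2|\partial_1\psi|^2+2\langle\psi-x,\partial_1^2\psi\rangle\ge c>0
\]
if $r$ is small, and for every $r$ if $\psi$ is affine. On the shell,
$|\psi-x|^2$ lies in an interval of length at most $2\eps r^2$. On each line
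parallel to the first axis, this happens on a set of length $O(\eps^{1/2}r)$.
Fubini's theorem gives (S) with $\alpha=1/2$.

\vspace{5pt}
\noindent{\bf Case (iv).} We use the following facts.
\begin{itemize}
\item[(A)] In a semialgebraic family of subsets of a fixed ball, the members of
dimension at most $m$ can be covered by $C\rho^{-m}$ balls of radius $\rho\le1$,
with a uniform $C$ \cite[Chapter~5]{YC}. In particular, the finite members have
bounded cardinality.
\item[(B)] A semialgebraic set is a finite union of connected analytic
manifolds, and $\dim(\overline E\setminus E)<\dim E$ for nonempty semialgebraic
$E$. Semialgebraic choice and curve selection hold, and a semialgebraic function
of one variable has a Puiseux expansion at $0+$ \cite{BCR}.
\end{itemize}
Passing to the closure, let $S$ be compact and semialgebraic, of dimension
$d\ge1$. Decompose it as in (B), and take $2r_0$ smaller than the diameter of each
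$d$-dimensional piece. Then no sphere of radius at most $r_0$ meets $S$ in
dimension $d$, since by analyticity it would contain a whole piece. Put
\[
E(x,r,\eps)=\{z\in(S-x)/r:\ 1-\eps\le|z|\le1\}.
\]
For a coordinate projection $\pi:\R^D\to\R^d$, let $\phi_\pi(\eps)$ be the supremum
of the inradius of $\pi E(x,r,\eps)$ over $x\in\R^D$ and $0<r<r_0$.

Almost every fiber of $\pi|_E$ is finite. So the area formula and (A) give
$\vol_d(E)\le C\sum_\pi\vol_d(\pi E)$. Every point of $\pi E$ lies within
$\phi_\pi(\eps)$ of the boundary of $\pi E$, which has dimension less than $d$.
By (A), $\vol_d(\pi E)\le C\phi_\pi(\eps)$. The function $\phi_\pi$ is monotone
and semialgebraic. By its Puiseux expansion, (S) follows once we show that
$\phi_\pi(0+)=0$.

Suppose otherwise. Choose semialgebraic $x(\eps)$, $r(\eps)$ and centers of
inscribed balls of a fixed radius. These are bounded, so they converge as
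$\eps\to0$. Write $x(\eps)\to x_*$ and $r(\eps)\to r_*\le r_0$. There is then a
fixed open ball $O$ contained in $\pi E(x(\eps),r(\eps),\eps)$ for all small
$\eps$. Let $S_*$ be the fiber over $\eps=0$ of the closure of
\[
\{(\eps,z):\ \eps>0,\ x(\eps)+r(\eps)z\in S\},
\]
and let $\mathbb S$ be the unit sphere. By (B), $\dim S_*\le d$. By compactness,
$\pi(S_*\cap\mathbb S)\supset O$, so $\dim(S_*\cap\mathbb S)=d$. If $r_*>0$, then
$x_*+r_*S_*\subset S$, contrary to the choice of $r_0$. Hence $r_*=0$.

The closure of $S_*\setminus\mathbb S$ meets $\mathbb S$ in dimension less than
$d$. So there are infinitely many $z\in S_*$ near which $S_*$ is contained in
$\mathbb S$. For each of them, curve selection gives a semialgebraic curve
$y(\eps)\in S$ with $(y(\eps)-x(\eps))/r(\eps)\to z$. Necessarily
$y(\eps)\to x_*$, and the constant curve $y\equiv x_*$ accounts for at most one
$z$.

For any other $z$, the unit tangent of $y$ converges to a vector $u$ as
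$\eps\to0$. Fix $\lambda\ge0$, and move from $y(\eps)$ along the curve, away from
$x_*$, by arclength $\lambda r(\eps)$. We reach the point
$y(\eps)+\lambda r(\eps)(u+o(1))$ of $S$. Thus $z+\lambda u\in S_*$ for all
$\lambda\ge0$. A sphere contains no segment, so this contradicts the choice of
$z$. \qed

\end{document}
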